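# Sharp lower bounds on constraint violation for generalized robust counterparts with bounded and normal uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized interval + ellipsoidal counterpart protects a linear constraint that contains both bounded and unbounded uncertain parameters. Its *a priori* bounds limit the probability of constraint violation from above, but do not show how much conservatism remains. In this work, sharp lower bounds are derived for independent parameters, of which $k$ take the values $\pm1$ with equal probability and the rest are standard normal. Whenever the counterpart of radius $\Omega$ is active, the violation probability is either zero or at least $2^{-m}$, where $\Omega=(m-2)/\sqrt m$. This bound exceeds $2^{-\Omega^2}/16$ and is attained for every integer $m$ with $2<m\le k$. If a normal parameter is present and $\Omega^2\ge k+2$, the best lower bound is exactly $2^{-k}$ times the normal tail at $\sqrt{\Omega^2-k}$. Both bounds also apply to the worst case over unknown symmetric distributions of the bounded parameters. Consequently, the same counterpart with an explicit smaller radius is a relaxation of the chance constraint. As the risk tends to zero, no method can reduce the standard protection term by more than about 15.1%, and no fixed fraction can be saved if $k$ is fixed and a normal parameter is present.

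*Keywords:* Robust optimization; Probabilistic bounds; Chance constraints; Rademacher sums

## 1. Introduction

A robust counterpart gives up objective value in exchange for protection against uncertain parameters, and much research has sought to lower that price. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) intersected norm balls with the intervals of bounded parameters. Matthews et al. (2017) extended this construction to constraints in which only some parameters are bounded, and showed that the existing *a priori* bounds survive. Tighter or more general guarantees were given by Nemirovski and Shapiro (2006), Guzman et al. (2017), and Bertsimas et al. (2021). These guarantees are upper bounds on the probability of violation. To know how much further conservatism can be reduced, a lower bound is needed. Ahmed (2014) developed convex relaxations of chance constraints for this purpose; here we ask what the robust counterpart itself can certify.

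The closest results concern sums of random signs. With bounded parameters only, the interval + ellipsoidal protection term is the $K$-functional of $(\ell_1,\ell_2)$. Montgomery-Smith (1990) proved that the sum exceeds $C^{-1}$ times this term with probability at least $C^{-1}e^{-C\Omega^2}$, for an absolute constant $C$. Hitczenko and Kwapień (1994) gave simpler proofs with better constants. Because the threshold is reduced, such bounds do not describe the constraint that is actually imposed.

Sharp results at the unreduced threshold are known for $\Omega\le1$. Improving on Oleszkiewicz (1996), Dvořák and Klein (2022) showed by a computer-aided argument that a sum with at least two nonzero coefficients exceeds its standard deviation with probability at least $1/16$. Hollom and Portier (2023) determined the optimal bounds for non-strict tails up to one standard deviation. We know of no sharp result for $\Omega>1$. That is the range in which the intervals affect the uncertainty set, and in which robust optimization is normally used.

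In this work, that range is treated for independent parameters, $k$ of which are random signs and the rest standard normal. Let $Q$ be the standard normal upper tail, and let

$$M(t):=\tfrac14\left(t+\sqrt{t^2+8}\right)^2 .$$

We prove the following for the generalized interval + ellipsoidal counterpart.

1. At an active constraint, the probability of violation is either zero or at least $2^{-M(\Omega)}>2^{-\Omega^2-4}$. Equality is attained when $M(\Omega)$ is an integer not exceeding $k$. The case $\Omega=1$ is the theorem of Dvořák and Klein, which thus receives a short proof by hand.
2. If a normal parameter is present and $\Omega^2\ge k+2$, the infimum of the nonzero violation probabilities is exactly $2^{-k}Q(\sqrt{\Omega^2-k})$. This regime is specific to the generalized counterpart: without unbounded parameters, the set stops growing at $\Omega^2=k$.
3. For $\varepsilon<1/4$ and $L=\log_2(1/\varepsilon)$, every solution with violation probability at most $\varepsilon$ satisfies the counterpart of radius $(L-2)/\sqrt L$. In comparison, the standard safe radius is $\sqrt{2L\ln2}$.

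The proofs condition on one bounded parameter at a time. This device was used for upper bounds by Bobkov et al. (2001), and numerically for lower bounds by Dvořák and Klein (2022). The new ingredient is the function $M$, for which the recursion closes at every radius.

Section 2 gives the background. Section 3 derives the main inequality for bounded parameters, and Section 4 adds the unbounded parameters and proves sharpness. Section 5 turns the results into limits on conservatism, and Section 6 applies them to an example.

## 2. Background

Consider one uncertain constraint, with its row index suppressed:

$$\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b .$$

The set $J$ is partitioned into the indices $J^{(b)}$ of bounded parameters and $J^{(u)}$ of unbounded parameters, and $k:=|J^{(b)}|$. With $c_j:=\hat a_jx_j$ and $s:=b-\sum_ja_jx_j$, the constraint reads $c^T\xi\le s$. The generalized interval + ellipsoidal set of radius $\Omega>0$ and its protection term are

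$$U(\Omega):=\{y:\ |y_j|\le1\ \ \forall j\in J^{(b)},\ \ \|y\|_2\le\Omega\},\qquad h_\Omega(c):=\max_{y\in U(\Omega)}c^Ty .$$

The robust counterpart is $h_\Omega(c)\le s$, which Matthews et al. (2017) write as a conic quadratic constraint. It is *active* when $h_\Omega(c)=s$.

Let $\mathcal P$ be the family of distributions under which the $\xi_j$ are independent, the bounded ones are symmetric on $[-1,1]$, and the unbounded ones are standard normal. Each coordinate then satisfies $\mathbf Ee^{\theta\xi_j}\le e^{\theta^2/2}$, so Proposition 1 of Matthews et al. (2017) gives

$$\Pr\{c^T\xi>h_\Omega(c)\}\le e^{-\Omega^2/2}\quad\text{for every distribution in }\mathcal P. \tag{1}$$

We write $\Pr_0$ for the member of $\mathcal P$ in which the bounded parameters are *random signs*, equal to $\pm1$ with equal probability. A lower bound under $\Pr_0$ is also a lower bound on the worst case over $\mathcal P$, or over any other family that contains this distribution.

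The probability $\Pr_0\{c^T\xi>h_\Omega(c)\}$ is zero exactly when $c$ vanishes on $J^{(u)}$ and has at most $\Omega^2$ nonzero entries. In that case the counterpart already protects against the worst realization. All other vectors $c$ are called *nondegenerate*, and the quantity to be determined is

$$\rho(\Omega):=\inf_{c\text{ nondegenerate}}\Pr\nolimits_0\{c^T\xi>h_\Omega(c)\}.$$

Finally, $M$ is the inverse of the increasing bijection $\tau(m):=(m-2)/\sqrt m$ from $(0,\infty)$ to $\mathbb R$. Thus $M(0)=2$, $M(1)=4$, and

$$M(t)+\frac4{M(t)}=t^2+4 . \tag{2}$$

## 3. General derivation of the lower bound for bounded parameters

Conditioning on one random sign replaces a threshold by two thresholds, one lower and one higher. The following lemma compares the three.

**Lemma 1.** *Let $m>2$ and $0<w<\min\{1,m-2\}$, and put $t_\pm:=(m-2\pm w)/\sqrt{m-w^2}$. Then*

$$2^{-M(t_-)}+2^{-M(t_+)}\ge2^{1-m}.$$

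**Proof.** For $v\in\{-w,w\}$, define

$$T:=\frac{m-2+v}{\sqrt{m-v^2}},\qquad \theta:=\frac{m-2+v}{m-v^2},\qquad N:=M(T).$$

Here $\theta>0$ because $w<m-2$, and $\theta\le1$ because $v+v^2\le2$. Since $(N-2-\theta N)^2\ge0$,

$$\theta(m-2+v)=T^2=\frac{(N-2)^2}{N}\ge2\theta(N-2)-\theta^2N .$$

Dividing by $\theta$ gives $N\le(m+2+v)/(2-\theta)$. Substituting the value of $\theta$ yields

$$N-m\le D(v):=\frac{v(2+v)(m-v)}{(m-v)+2(1-v^2)} .$$

Put $A:=-D(-w)>0$ and $B:=D(w)>0$. It suffices to prove $2^A+2^{-B}\ge2$. We have

$$\frac1A=\frac1{w(2-w)}\left[1+\frac{2(1-w^2)}{m+w}\right],\qquad \frac1B=\frac1{w(2+w)}\left[1+\frac{2(1-w^2)}{m-w}\right].$$

Therefore

$$\frac1A-\frac1B=\frac2{4-w^2}\left[1+\frac{2(m-2)(1-w^2)}{m^2-w^2}\right]\overset{1}{\le}\frac2{4-w^2}\left[1+\frac{1-w^2}3\right]=\frac23<\ln2,$$

where 1 holds because $m^2-w^2-6(m-2)\ge(m-3)^2+2>0$.

With $\alpha:=A\ln2$ and $\beta:=B\ln2$, this says that $\beta-\alpha\le\alpha\beta$. Let $E:=(\beta-\alpha)/2$ and $Z:=(\alpha+\beta)/2$. Then $Z^2-E^2=\alpha\beta\ge2E$, so

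$$E\le\sqrt{1+Z^2}-1\overset{2}{\le}\ln\cosh Z .$$

Relation 2 follows by integrating $z/\sqrt{1+z^2}\le\tanh z$, which is equivalent to $z\le\sinh z$ for $z\ge0$. Hence $2^A+2^{-B}=2e^{-E}\cosh Z\ge2$. □

**Proposition 1.** *Let $\eta_1,\dots,\eta_n$ be independent random signs. For all $t\ge0$, all $c\in\mathbb R^n$, and all $y\in[-1,1]^n$ with $\|y\|_2\le t$,*

$$\Pr\{c^T\eta\ge c^Ty\}\ge2^{-M(t)} . \tag{3}$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $m:=M(t)\ge2$. If $c^Ty\le0$, the probability is at least $1/2$ by symmetry, so assume that $t>0$ and $c\ne0$. After sign changes, reordering and scaling, $c_1\ge\dots\ge c_n\ge0$ and $\|c\|_2=1$. We may replace $y$ by a maximizer of $c^Ty$ over the admissible points, and this maximizer can be chosen nonnegative.

*Case 1: some $y_j$ equals 1.* Then $t\ge1$ and $m\ge4$. Conditioning on $\eta_j=1$ and applying the induction hypothesis gives the lower bound $\frac12\,2^{-M(\sqrt{t^2-1})}$. Now $\tau(m-1)>0$, and by (2),

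$$\tau(m-1)^2=m-5+\frac4{m-1}\ge m-5+\frac4m=t^2-1 .$$

Thus $M(\sqrt{t^2-1})\le m-1$, and (3) follows.

*Case 2: every $y_j$ is below 1.* The interval constraints are inactive, so $y$ maximizes $c^Ty$ over the whole ball. Hence $y=tc$ and $c^Ty=t$. Write $a:=c_1$, so that $at<1$. If $a=1$, the probability is $1/2$. Otherwise define

$$c':=\frac{(c_2,\dots,c_n)}{\sqrt{1-a^2}},\qquad S:=\sum_{j\ge2}c'_j\eta_j,\qquad t_\pm:=\frac{t\pm a}{\sqrt{1-a^2}} .$$

Conditioning on $\eta_1$ gives

$$\Pr\{c^T\eta\ge t\}=\tfrac12\Pr\{S\ge t_-\}+\tfrac12\Pr\{S\ge t_+\}. \tag{4}$$

If $t_-\le0$, the first term is at least $1/4\ge2^{-m}$, so assume that $t_->0$.

The unit vector $c'$ has entries at most $a/\sqrt{1-a^2}$. The induction hypothesis, applied to the point $uc'$, therefore gives

$$\Pr\{S\ge u\}\ge2^{-M(u)}\quad\text{whenever }u\ge0\text{ and }ua\le\sqrt{1-a^2}. \tag{5}$$

The value $u=t_-$ is admissible in (5) because $at\le1$. The value $u=t_+$ is admissible if $at+2a^2\le1$.

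*Case 2a: $a\ge1/\sqrt m$.* The function $z\mapsto(t-z)/\sqrt{1-z^2}$ has derivative $(tz-1)/(1-z^2)^{3/2}$, so it is nonincreasing on $[1/\sqrt m,\,a]$. At $z=1/\sqrt m$ it equals $(m-3)/\sqrt{m-1}=\tau(m-1)$. Hence $M(t_-)\le m-1$, and the first term of (4) alone is at least $2^{-m}$.

*Case 2b: $a<1/\sqrt m$.* Now $at+2a^2\le(m-2)/m+2/m=1$, so (5) applies to both terms of (4). With $w:=a\sqrt m\in(0,1)$, we have $t_\pm=(m-2\pm w)/\sqrt{m-w^2}$, and $t_->0$ means that $w<m-2$. Lemma 1 shows that (4) is at least $2^{-m}$. □

The two subcases explain the form of $M$. The second term of (4) can be bounded by induction up to $a=1/\sqrt m$, and this is exactly the point at which the first term becomes sufficient by itself.

## 4. Lower bounds for the generalized interval + ellipsoidal uncertainty set

Violation is a strict inequality, whereas (3) concerns a non-strict one. The following observation connects them. If $c$ is nondegenerate and $\Omega'>\Omega$, then

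$$h_{\Omega'}(c)>h_\Omega(c). \tag{6}$$

Indeed, some point that respects the intervals has a value $c^Ty$ above $h_\Omega(c)$. A short step from a maximizer in $U(\Omega)$ toward that point remains in $U(\Omega')$. It follows that

$$\Pr\nolimits_0\{c^T\xi>h_\Omega(c)\}\ge\Pr\nolimits_0\{c^T\xi\ge h_{\Omega'}(c)\}.$$

Letting $\Omega'\downarrow\Omega$, any lower bound for the non-strict event that is continuous in the radius is also a lower bound on $\rho(\Omega)$.

### 4.1. Any number of bounded and normal parameters

**Proposition 2.** *For all $c$ and all $y\in U(\Omega)$, $\Pr_0\{c^T\xi\ge c^Ty\}\ge2^{-M(\Omega)}$. Consequently,*

$$\rho(\Omega)\ge2^{-M(\Omega)}>\frac{2^{-\Omega^2}}{16}. \tag{7}$$

*If $k\ge n:=\lfloor M(\Omega)\rfloor$, some active constraint is violated with probability exactly $2^{-n}$. In particular,*

$$\rho\!\left(\frac{m-2}{\sqrt m}\right)=2^{-m}\qquad\text{for every integer }m\text{ with }2<m\le k .$$

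**Proof.** Take an integer $N\ge\Omega^2$. For each $j\in J^{(u)}$, replace $\xi_j$ by $N^{-1/2}(\eta_{j1}+\dots+\eta_{jN})$, using independent random signs. Give each new sign the coefficient $c_j/\sqrt N$ and the coordinate $y_j/\sqrt N\in[-1,1]$. Neither $c^Ty$ nor $\|y\|_2$ changes, so Proposition 1 applies.

As $N\to\infty$, the new sum converges in distribution to $c^T\xi$. The limiting probability of a closed half-line is at least the limit superior of the approximating probabilities. This proves the first claim, and (7) follows from (6) and (2).

For the example, let $c$ equal 1 on $n$ bounded coordinates and 0 elsewhere. By (2), $\Omega^2\le M(\Omega)-2<n$. Hence $h_\Omega(c)=\Omega\sqrt n<n$. Also $\Omega\ge\tau(n)$, so $h_\Omega(c)\ge n-2$. The constraint is therefore violated exactly when all $n$ signs are positive. □

Together, (1) and (7) place the violation probability of every active nondegenerate constraint in the range

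$$\tfrac1{16}\,2^{-\Omega^2}<\Pr\nolimits_0\{\text{violation}\}\le e^{-\Omega^2/2}.$$

As $m\to\infty$ in the equality cases, $2^{\Omega^2}\rho(\Omega)=2^{4/m}/16\to1/16$. Thus neither the base 2 nor the factor $1/16$ can be improved uniformly in $k$ and $\Omega$.

### 4.2. Few bounded parameters

When $\Omega^2>k$, the bounded parameters can all sit at their bounds while the remaining radius is spent on a normal parameter. This suggests the following family of constraints.

Suppose that $J^{(u)}\neq\emptyset$. Choose an integer $l$ with $0\le l\le k$ and $l<\Omega^2$, and put $g:=\sqrt{\Omega^2-l}$. Let $c$ equal $\lambda\ge1/g$ on $l$ bounded coordinates, 1 on one normal coordinate, and 0 elsewhere. Then

$$h_\Omega(c)=l\lambda+g . \tag{8}$$

The value in (8) is attained at $(1,\dots,1,g)$. For the reverse inequality, write

$$c=(\lambda-1/g)(1,\dots,1,0)+(1/g,\dots,1/g,1).$$

Over $U(\Omega)$, the first part contributes at most $l(\lambda-1/g)$. The second has norm $\Omega/g$ and contributes at most $\Omega^2/g=l/g+g$.

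A violation requires the normal parameter to exceed $g+\lambda\sum_j(1-\xi_j)$, where the sum is over the $l$ chosen coordinates. Under any distribution in $\mathcal P$, these coordinates are all positive with probability at most $2^{-l}$, and otherwise the sum is at least 1. Hence

$$\sup_{\mathcal P}\ \Pr\{c^T\xi>h_\Omega(c)\}\le2^{-l}Q(g)+Q(g+\lambda)\ \longrightarrow\ 2^{-l}Q(g)\quad\text{as }\lambda\to\infty . \tag{9}$$

We show that $l=k$ is extremal once $\Omega^2\ge k+2$. The monotonicity in the next lemma is the computation behind the two-point inequality of Bobkov et al. (2001), used here at the opposite endpoint.

**Lemma 2.** *For $r\ge3$ and $0\le z\le1$,*

$$f(z):=Q\!\left(\frac{r-z}{\sqrt{r-z^2}}\right)+Q\!\left(\frac{r+z}{\sqrt{r-z^2}}\right)\ge Q\big(\sqrt{r-1}\big).$$

**Proof.** Denote the two arguments by $p_-$ and $p_+$, and the normal density by $\varphi$. Then

$$f'(z)=\frac{r}{(r-z^2)^{3/2}}\big[(1-z)\varphi(p_-)-(1+z)\varphi(p_+)\big].$$

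For $z<1$,

$$\ln\frac{\varphi(p_-)}{\varphi(p_+)}=\frac{2z}{1-z^2/r}=2\sum_{i\ge0}\frac{z^{2i+1}}{r^i}\le2\sum_{i\ge0}\frac{z^{2i+1}}{2i+1}=\ln\frac{1+z}{1-z},$$

because $r^i\ge3^i\ge2i+1$. Thus $f'\le0$, and $f(z)\ge f(1)\ge Q(\sqrt{r-1})$. □

**Proposition 3.** *Suppose that $J^{(u)}\ne\emptyset$ and $\Omega^2\ge k+2$. For all $c$ and all $y\in U(\Omega)$,*

$$\Pr\nolimits_0\{c^T\xi\ge c^Ty\}\ge2^{-k}Q\big(\sqrt{\Omega^2-k}\big).$$

*Moreover,*

$$\rho(\Omega)=2^{-k}Q\big(\sqrt{\Omega^2-k}\big), \tag{10}$$

*and (10) remains true if $\Pr_0$ is replaced by the worst case over $\mathcal P$ in the definition of $\rho$.*

**Proof.** The normal terms sum to $\sigma G$, where $G$ is standard normal and $\sigma$ is the norm of their coefficients. By the Cauchy–Schwarz inequality, it suffices to prove the following statement. For all $v\ge2$, $c\in\mathbb R^k$, $\sigma\ge0$, $y\in[-1,1]^k$ and $g\in\mathbb R$ with $\|y\|_2^2+g^2\le k+v$,

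$$\Pr\{c^T\eta+\sigma G\ge c^Ty+\sigma g\}\ge2^{-k}Q(\sqrt v). \tag{11}$$

We use induction on $k$, for all $v\ge2$ simultaneously. The case $k=0$ is immediate. For $k\ge1$, assume without loss of generality that $c\ge0$. If $\sigma=0$, the event contains the outcome in which all signs are positive, and (11) holds.

Let $\sigma>0$, and replace $(y,g)$ by a nonnegative maximizer of $c^Ty+\sigma g$. Then $\|y\|_2^2+g^2=k+v$. With $z:=y_1$ and $r:=v+1$, this gives

$$g^2\ge r-z^2>0. \tag{12}$$

If $z=1$, conditioning on $\eta_1=1$ reduces (11) to the statement for $k-1$ with the same $v$.

If $z<1$, then $(z,g)$ maximizes $c_1y_1+\sigma g$ over a disk centered at the origin, so $c_1/\sigma=z/g$. Let primes denote deletion of the first coordinate. Given $\eta_1=e\in\{-1,1\}$, the event in (11) becomes

$$c'^T\eta'+\sigma G\ge c'^Ty'+\sigma g_e,\qquad g_e:=g+\frac{z(z-e)}g .$$

The new point satisfies

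$$
\begin{aligned}
\|y'\|_2^2+g_e^2&=k-1+v+(1-ez)^2\left(1+\frac{z^2}{g^2}\right)\\
&\overset{1}{\le}k-1+v+\frac{r(1-ez)^2}{r-z^2}\\
&=k-1+v_e,\qquad\text{with } v_e:=\frac{(r-ez)^2}{r-z^2},
\end{aligned}
$$

where 1 follows from (12). The middle line shows that $v_e\ge v\ge2$, so the induction hypothesis applies for both values of $e$. The probability in (11) is therefore at least

$$2^{-k}\big[Q(\sqrt{v_1})+Q(\sqrt{v_{-1}})\big]\ge2^{-k}Q(\sqrt v),$$

by Lemma 2. This proves (11). The lower bound in (10) follows through (6). The upper bound, for both $\Pr_0$ and $\mathcal P$, is (9) with $l=k$. □

The condition $\Omega^2\ge k+2$ cannot be weakened to $\Omega^2\ge k+1$ when $k\ge1$. At $\Omega^2=k+1$, the choice $l=k-1$ in (9) beats (10), since $2Q(\sqrt2)\approx0.1573$ and $Q(1)\approx0.1587$.

### 4.3. Remaining cases and uniform parameters

Suppose that a normal parameter is present. Proposition 3 gives $\rho$ exactly for $k\le\Omega^2-2$, and Proposition 2 gives it within a factor of 2 for $k\ge\lfloor M(\Omega)\rfloor$. At most five values of $k$ lie in between.

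For any $k>\Omega^2-2$, take $l=\min\{k,\lceil\Omega^2\rceil-1\}$ in (9), so that $0<g^2<2$. Since $Q(g)\le\frac12e^{-g^2/2}$,

$$2^{-l}Q(g)\le\tfrac12\,2^{-\Omega^2}\big(2/\sqrt e\big)^{g^2}\le\frac2e\,2^{-\Omega^2}.$$

Thus (7) is sharp within a factor of $32/e<12$ in all of these cases, even for the worst case over $\mathcal P$.

If the bounded parameters are known to be uniform, the set must be shrunk before a lower bound can hold, because a uniform variable has almost no mass near its bound. We do not claim that the following version is sharp.

**Proposition 4.** *Let the parameters be independent, uniform on $[-1,1]$ for $j\in J^{(b)}$ and standard normal for $j\in J^{(u)}$. Suppose that $|y_j|\le2/3$ for $j\in J^{(b)}$, and that*

$$3\sum_{j\in J^{(b)}}y_j^2+\sum_{j\in J^{(u)}}y_j^2\le\Omega^2 .$$

*Then $\Pr\{c^T\xi\ge c^Ty\}\ge2^{-M(\Omega)}$ for all $c$. In particular, this holds for all $y\in U(\Omega)/\sqrt3$.*

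**Proof.** A uniform parameter can be written as $\sum_{i\ge1}2^{-i}\eta_{ji}$ with independent random signs. Give the sign $\eta_{ji}$ the coefficient $2^{-i}c_j$ and the coordinate $y_{ji}:=3\cdot2^{-i}y_j\in[-1,1]$. Then $\sum_i2^{-i}y_{ji}=y_j$ and $\sum_iy_{ji}^2=3y_j^2$. Apply Proposition 2 to the first $N$ terms of each expansion. As $N\to\infty$, the difference between the two sides of the event converges to $c^T(\xi-y)$, and the bound passes to the limit because $[0,\infty)$ is closed. □

## 5. Lower bounds and the conservatism of robust counterparts

Fix a risk $0<\varepsilon<1/4$ and put $L:=\log_2(1/\varepsilon)$. By (1), the radius $\bar\Omega:=\sqrt{2L\ln2}$ is sufficient for this risk. Inverting the two lower bounds gives the radii

$$\omega_1:=\frac{L-2}{\sqrt L},\qquad \omega_2:=\sqrt{k+\big[Q^{-1}(2^k\varepsilon)\big]^2}.$$

The second is defined only when $J^{(u)}\ne\emptyset$ and $2^k\varepsilon<Q(\sqrt2)$. Both radii are necessary, in the following sense.

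**Proposition 5.** *Let $\omega$ be $\omega_1$, or $\omega_2$ when it is defined.*

*(a) If $\Pr_0\{c^T\xi>s\}\le\varepsilon$, then $h_\omega(c)\le s$.*

*(b) Let $V$ be a nonempty closed convex set with $\Pr_0\{c^T\xi>\sup_{y\in V}c^Ty\}\le\varepsilon$ for all $c$. Then $U(\omega)\subseteq V$.*

*(c) Statement (a) fails for every radius above $\omega_1$ if $L$ is an integer and $L\le k$. When $\omega_2$ is defined, it fails for every radius above $\omega_2$, even if the chance constraint is imposed for all distributions in $\mathcal P$.*

**Proof.** (a) Suppose that $h_\omega(c)>s$. Scaling a maximizer slightly gives $\omega'<\omega$ and $y\in U(\omega')$ with $c^Ty>s$. In the case of $\omega_2$, we can also keep $\omega'^2\ge k+2$. The bounds of Propositions 2 and 3 are strictly decreasing in the radius and equal $\varepsilon$ at $\omega_1$ and $\omega_2$, respectively. Hence $\Pr_0\{c^T\xi>s\}\ge\Pr_0\{c^T\xi\ge c^Ty\}>\varepsilon$, a contradiction.

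(b) By (a), the support function of $V$ is everywhere at least $h_\omega$.

(c) For $\omega_1$, the example of Proposition 2 with $s=L-2$ has violation probability exactly $\varepsilon$. By (6), it violates the counterpart of any larger radius. For a radius $\omega'>\omega_2$, choose $\omega''\in(\omega_2,\omega')$. Use (9) at radius $\omega''$ with $l=k$ and large $\lambda$, and put $s=h_{\omega''}(c)$. The violation probability is below $\varepsilon$ throughout $\mathcal P$, while $h_{\omega'}(c)>s$ by (6). □

Part (a) says that the chance constraint, under $\Pr_0$ or under all of $\mathcal P$, lies between two instances of the same counterpart:

$$\{x:h_{\bar\Omega}(c)\le s\}\ \subseteq\ \{x:\Pr\{\text{violation}\}\le\varepsilon\}\ \subseteq\ \{x:h_\omega(c)\le s\}. \tag{13}$$

Solving a robust model at both radii therefore brackets the chance-constrained optimum, whatever other deterministic or integer constraints are present.

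Part (b) applies to the generalized interval + box and generalized interval + polyhedral sets whenever they are sized for risk $\varepsilon$. It also applies to every closed convex set $V$ with $\Pr_0(V)\ge1-\varepsilon$. Taking $V$ to be the set of realizations that a given solution tolerates extends the necessary condition to joint linear chance constraints.

Since $(\omega/\bar\Omega)\,U(\bar\Omega)\subseteq U(\omega)$, every solution of the chance constraint has slack $s\ge(\omega/\bar\Omega)\,h_{\bar\Omega}(c)$. For the first radius,

$$\frac{\omega_1}{\bar\Omega}=\frac{1-2/L}{\sqrt{2\ln2}}\ \longrightarrow\ 0.8493\ldots\quad\text{as }\varepsilon\to0 .$$

In this limit, no method, convex or otherwise, can remove more than about 15.1% of the protection term. For fixed $k$ with a normal parameter present, $[Q^{-1}(2^k\varepsilon)]^2\sim2\ln(1/\varepsilon)$, so $\omega_2/\bar\Omega\to1$. The sharpness in part (c) concerns the radii. We do not claim that the full 15.1% reduction of the protection term can be achieved.

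## 6. Computational example

Consider the first example of Matthews et al. (2017):

$$
\begin{aligned}
\max_{x\ge0}\quad&2x_1+3x_2+4x_3\\
\text{s.t.}\quad&2x_2+3x_3\le5\\
&x_1+x_2+2x_3\le4\\
&(1+0.4\xi_1)x_1+(2+0.5\xi_2)x_2+(3+0.3\xi_3)x_3\le7 .
\end{aligned}
$$

The parameter $\xi_2$ is standard normal. The parameters $\xi_1$ and $\xi_3$, which are uniform in the original, are taken here to have unknown symmetric distributions on $[-1,1]$. Thus $k=2$.

For $\Omega\ge\sqrt2$ and $g:=\sqrt{\Omega^2-1}$, the robust optimal value is

$$Z(\Omega)=8+\frac{2.8}{1.2+g}. \tag{14}$$

To verify this, put $u:=x_1+x_2+2x_3\le4$, so that the objective is $2u+x_2$. The point $(1,g,0)\in U(\Omega)$ forces $1.4u+(0.6+g/2)x_2\le7$. The resulting bound on the objective increases with $u$ and equals (14) at $u=4$. It is attained at $x_2=2.8/(1.2+g)$, $x_1=4-x_2$, $x_3=0$, which is robustly feasible by (8) with $l=1$.

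**Table 1.** Sufficient and necessary radii, and the resulting bracket on the chance-constrained optimum.

| $\varepsilon$ | $\bar\Omega$ | $\omega_1$ | $\omega_2$ | $Z(\bar\Omega)$ | $Z(\omega_2)$ | Gap |
|---|---|---|---|---|---|---|
| $10^{-2}$ | 3.03 | 1.80 | 2.25 | 8.689 | 8.871 | 2.1% |
| $10^{-4}$ | 4.29 | 3.10 | 3.64 | 8.521 | 8.596 | 0.9% |
| $10^{-6}$ | 5.26 | 4.02 | 4.68 | 8.440 | 8.485 | 0.5% |

By (13), the chance-constrained optimum lies between the two objective values in each row of Table 1. At a 1% risk, no new uncertainty set or probabilistic bound can improve the generalized robust solution of this problem by more than 2.1%.

## 7. Conclusions

For independent random signs and standard normal parameters, an active generalized interval + ellipsoidal constraint cannot be violated arbitrarily rarely unless it is never violated. The lower bound $2^{-M(\Omega)}$ holds for any number of parameters and is attained whenever $M(\Omega)$ is an integer not exceeding $k$. When a normal parameter is present and $\Omega^2\ge k+2$, the exact infimum is $2^{-k}Q(\sqrt{\Omega^2-k})$. These bounds identify a set that every valid closed convex uncertainty set must contain, and they allow one additional robust solve to bound the remaining conservatism. For the other values of $k$ and $\Omega$ with a normal parameter present, $\rho$ is determined here only within a constant factor. A sharp counterpart of Proposition 4 for uniform parameters also remains open.
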